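# The Minimax Regret of Online Linear Regression under Every Deletion Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The right to be forgotten lets users decide when their records leave a learner's memory. We determine what this costs in online linear regression, for every pattern of deletions. Let $Z$ be the independence polynomial of the interval graph formed by the lifetimes of the records, and let $H=d\log Z(1/d)$. For bounded regression in dimension $d$, the minimax regret lies between $H/80$ and $7H$. It equals $(1+o(1))H$ whenever $H$ is large compared with the number of times the Gram matrix can gain rank. The upper bound is attained by a ridge forecaster that discounts its memory at each deletion. It needs no advance notice, and contexts, responses and deletions may all be chosen adaptively. The main tool is an elliptical potential lemma with deletions, which is tight up to a constant for every schedule. The upper bound extends to exp-concave losses.

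## 1 Introduction

Data protection laws such as the GDPR require a service to stop using a record when its owner asks. A model trained on a stream therefore loses data while it gains data. Some records stay for years and others for minutes, and the users who leave early need not resemble those who stay.

Li, Wang and Cheng [1] formulated this problem for linear regression as the *online forgetting process*. They studied the First In First Delete (FIFD) rule, which keeps the last $s$ records. They observed that deletion makes the rank of the Gram matrix swing, and that it breaks the determinant argument behind logarithmic regret. They bounded the resulting error by a constant in each round, obtained regret bounds linear in the horizon $T$, and left lower bounds open. We answer the general question behind their work: given any pattern of deletions, how much regret is unavoidable, and what should the learner do?

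Other results mostly concern a fixed window or a small number of requests. For a fixed window, Foster and Hart [2] obtained small average regret with a discounted version of the Vovk–Azoury–Warmuth forecaster [3, 4], and Schneider and Vodrahalli [5] found the optimal rate for prediction with experts. Windowed and discounted regression are also standard tools for non-stationary data [6, 7, 8]. For $k$ requests, Hu, Schölkopf and Sanyal [9] gave approximate unlearning algorithms for strongly convex losses. Their regret is roughly $\log T+k^2d$, against a comparator that changes at each request. Requests that depend on the data or the model are studied in [10, 11]. Immorlica et al. [12] showed that a learner can encode deleted data in its choice of which records to keep, which our model forbids. To our knowledge, no earlier result gives the optimal regret for a general schedule.

**Our Contribution.** Count the families of records whose lifetimes are pairwise disjoint, giving a family of $m$ records weight $z^m$, and call the total $Z(z)$. We prove that the minimax regret is

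$$\Theta\big(d\log Z(1/d)\big)$$

for every $d$, $T$ and schedule, with universal constants. We also identify the leading constant (Theorem 3). Without deletions $Z(z)=1+Tz$, and the formula is the classical rate $d\log(1+T/d)$.

The algorithm follows one rule: *when records of total weight $W$ are deleted, multiply every remaining weight by $d/(d+W)$.* Discounting is an old idea [2, 7, 8]. What is new is that the product of these particular discounts is exactly $1/Z(1/d)$, and that the resulting cost is unavoidable for every schedule. Consequently, unannounced deletions and adversarial responses together cost only a constant factor more than a known schedule and well-specified noise.

The same rule proves an elliptical potential lemma with deletions (Theorem 1) and handles exp-concave losses (Theorem 4). The formula also decides which schedules are learnable and shows that FIFD minimizes $H$ under a memory limit (Corollary 1).

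**Notation.** We write $[T]=\{1,\dots,T\}$, and intervals of rounds consist of integers. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_M^2=x^\top Mx$. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$ and the identity matrix is $\mathbf I$.

## 2 Data Deletion Problem with an Arbitrary Schedule

In round $t\in[T]$ the learner sees a context $x_t\in\mathcal X\subset\mathbb R^d$, predicts $\hat y_t$, and sees a response $y_t$. Then a set $D_t$ of the records it holds is deleted, possibly including record $t$. For accounting purposes, every record still held is deleted after round $T$.

If $i\in D_{\tau_i}$, the *lifetime* of record $i$ is $I_i=[i,\tau_i]$. The *schedule* is $(I_1,\dots,I_T)$. The records available in round $t$ are
$$A_t=\{i<t:\tau_i\ge t\}.$$
FIFD is the schedule $\tau_i=\min(i+s,T)$.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is convex and compact. For all $x\in\mathcal X$ and $\theta\in\Theta$ we have $|\langle x,\theta\rangle|\le1$, $\|x\|\le1$ and $\|\theta\|^2\le d$. Unless stated otherwise, $|y_t|\le1$.

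The two norm conditions amount to a choice of coordinates. If $\mathcal X$ is bounded and spans $\mathbb R^d$, John's theorem places the closed convex hull of $\pm\mathcal X$ between the balls of radii $d^{-1/2}$ and $1$.

With $\ell_t(\theta)=(y_t-\langle x_t,\theta\rangle)^2$, the regret is
$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta).$$

For a fixed schedule, a *forgetting learner* chooses $\hat y_t$ as a function of $x_t$, the records $(x_i,y_i)_{i\in A_t}$, and randomness independent of the data. The function may depend on $t$ and on the schedule. Let $R^\star$ be the infimum over such learners of the worst-case expected regret, when $\mathcal X$ is the unit $\ell_1$ ball and $\Theta=[-1,1]^d$. Our results show that this instance is the hardest allowed by Assumption 1, up to a constant.

**Definition 1** (Forgetting complexity). Let
$$Z(z)=\sum_{\substack{S\subseteq[T]\\ (I_i)_{i\in S}\text{ pairwise disjoint}}}z^{|S|},\qquad H=d\log Z(1/d).$$

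The next lemma explains why $H$ should measure regret. For an interval $J$, let $n(J)$ be the number of lifetimes contained in $J$. Put
$$\psi(z)=\max_{\mathcal P}\sum_{J\in\mathcal P}\log\big(1+z\,n(J)\big),$$
where $\mathcal P$ ranges over partitions of $[T]$ into intervals, which we call blocks.

**Lemma 1.** *For all $z,\varepsilon>0$,*
$$\psi(z)\le\log Z(z),\qquad \log Z(\varepsilon z)\le(1+\varepsilon)\psi(z).$$

*Proof.* See Appendix A.

**Remark.** An adversary can make a record informative only if its lifetime lies inside a block. The learner must then start again in each block, and pays about $d\log(1+n(J)/d)$ there. By Lemma 1, the best such attack has value between $H/2$ and $H$. Our upper bound shows that no other attack is stronger by more than a constant factor.

## 3 Discount-on-Deletion Ridge

This section presents the algorithm, the potential lemma used to analyze it, and the matching lower bound.

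### 3.1 Algorithm

Fix $\lambda,z>0$. The learner maintains the numbers
$$u_0=1,\qquad u_t=u_{t-1}+z\sum_{i\in D_t}u_{i-1}.\tag{1}$$
In round $t$, record $i\le t$ has weight $w_{i,t}=u_{i-1}/u_{t-1}\le1$. A record thus enters with weight one, and after round $t$ all weights are multiplied by $\gamma_t=u_{t-1}/u_t$.

**Algorithm 1.** For $t=1,2,\dots$:

1. Observe $x_t$. Define $L_t(\theta)=\lambda\|\theta\|^2+\sum_{i\in A_t}w_{i,t}\ell_i(\theta)$ and
$$F_t(y)=\min_{\theta\in\Theta}\big\{L_t(\theta)+(y-\langle x_t,\theta\rangle)^2\big\}.$$
2. Predict $\hat y_t=\big(F_t(-1)-F_t(1)\big)/4$.
3. Observe $y_t$, and store $(x_t,y_t,u_{t-1})$.
4. Receive $D_t$, compute $u_t$ by (1), and erase the records in $D_t$.

Step 2 is a constrained form of last-step minimax prediction [13]. Each insertion, deletion or discount updates $L_t$ in $O(d^2)$ operations. Each prediction minimizes two convex quadratics over $\Theta$. The algorithm needs neither $T$ nor the future of the schedule.

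**Lemma 2.** *Let $W_t=\sum_{i\in D_t}w_{i,t}$. Then $\gamma_t=1/(1+zW_t)$ and $u_T=Z(z)$. In particular,*
$$z\sum_{t=1}^T\gamma_tW_t=\sum_{t=1}^T(1-\gamma_t)\le\sum_{t=1}^T\log\frac1{\gamma_t}=\log Z(z).\tag{2}$$

*Proof.* Recursion (1) counts disjoint families according to their last lifetime. Details are in Appendix A.

### 3.2 Elliptical Potential with Deletions

Let $\Phi_t=\lambda\mathbf I+\sum_{i\in A_t}x_ix_i^\top$ be the unweighted Gram matrix of the retained data.

**Theorem 1.** *For every schedule, every $\lambda>0$ and all contexts with $\|x_t\|\le1$,*
$$\sum_{t=1}^T\log\Big(1+\|x_t\|_{\Phi_t^{-1}}^2\Big)\le 2d\log Z\Big(\frac1{\lambda d}\Big).$$
*For every schedule and every $\lambda\ge1$, some such contexts make the left side at least $\frac d3\log Z\big(\frac1{\lambda d}\big)$.*

*Proof.* We replace $\Phi_t$ by the smaller, weighted Gram matrix. A discount lowers its log-determinant by at most $d\log(1/\gamma_t)$, and a deletion lowers it by at most $\gamma_tW_t/\lambda$. Inequality (2) controls both sums. Details are in Appendix B.

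**Remarks.** Without deletions this is the usual elliptical potential lemma [14], up to the factor 2. With deletions, that factor cannot be reduced uniformly in $d$ and $\lambda$ (Appendix B). Theorem 1 takes the place of Lemma 2 of [1], which bounds the potential through a sum of forgetting regret terms.

### 3.3 Regret

**Theorem 2.** *Under Assumption 1, for every sequence of contexts, responses and deletions, Algorithm 1 satisfies*
$$R_T\le\Big((1+\lambda)d+\frac{4+1/\lambda}{z}\Big)\log Z(z).$$
*With $\lambda=1$ and $z=1/d$, this gives $R_T\le7H$.*

*Suppose instead that the schedule is fixed and $y_t=\langle x_t,\theta_\star\rangle+\epsilon_t$, where $\theta_\star\in\Theta$. Let the noise, possibly unbounded, have mean zero and variance at most $\sigma^2$ given $x_t$ and the past. With the same parameters,*
$$\mathbb E\sum_{t=1}^T\big(\hat y_t-\langle x_t,\theta_\star\rangle\big)^2\le7(2+\sigma^2)H.$$

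*Proof.* We track $\min_\Theta L_t-L_t(\theta_\star)$. This quantity is nonpositive, so discounting moves it upward, and a deletion lowers it by at most a constant times the deleted weight. Details are in Appendix C.

**Remarks.** The first bound holds on every sequence, so users may decide to leave after seeing the data and the predictions.

Ordinary ridge regression fails in this situation. Let $d=1$ and $x_t=1$, and let the responses be fair signs. Delete each negative response after $s$ rounds and keep the positive ones. Ridge regression on the retained data converges to $1$, so its expected regret is at least $(1-o(1))T$. Every lifetime contains the corresponding FIFD lifetime, so by Corollary 1 Algorithm 1 has regret $O(T\log(1+s)/s)$.

### 3.4 Rank Swinging and the Minimax Regret

Let $\alpha_d$ be the largest size of a set of records such that no round belongs to more than $d$ of their lifetimes. This number measures the rank swinging of [1] exactly.

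**Lemma 3.** *The maximum over contexts of the number of rounds with $x_t\notin\operatorname{span}\{x_i:i\in A_t\}$ equals $\alpha_d$. Moreover, $\alpha_d\le3H$.*

*Proof.* See Appendix B.

**Theorem 3** (Minimax regret). *For every $d$, $T$ and schedule,*
$$\frac H{80}\le R^\star\le7H.$$
*For every $\varepsilon\in(0,1)$,*
$$(1-2\varepsilon)H-\frac{4\alpha_d}{\varepsilon}\le R^\star\le(1+5\varepsilon)H+\frac{30\alpha_d}{\varepsilon^3}.$$
*Hence $R^\star=(1+o(1))H$ whenever $H/\alpha_d\to\infty$.*

*Algorithm 1 attains the upper bounds without knowing the schedule. The lower bounds hold for deterministic contexts and a well-specified model.*

*Proof.* The lower bounds combine the attack described after Lemma 1 with the van Trees inequality, which was used for regression without deletions in [15]. Details are in Appendix D.

**Remark.** If $\mathcal X$ and $\Theta$ are Euclidean unit balls, the minimax regret is still $(1+o(1))H$ whenever $H/(\alpha_d\log 2d)\to\infty$. This is also proved in Appendix D.

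## 4 Discount-on-Deletion Exponential Weights

The discounting rule does not depend on the loss being quadratic. In this section $\Theta\subset\mathbb R^d$ is a convex body. Record $t$ is a function $f_t:\Theta\to[0,b]$ such that $e^{-\eta f_t}$ is concave. The learner plays $\hat\theta_t$ before seeing $f_t$, and
$$R_T=\sum_tf_t(\hat\theta_t)-\min_{\theta\in\Theta}\sum_tf_t(\theta).$$
This covers bounded logistic regression. It also covers Section 2, with $b=4$ and $\eta=1/8$.

### 4.1 Algorithm and Regret

**Algorithm 2.** Play the mean of the density on $\Theta$ proportional to $\exp\big(-\eta\sum_{i\in A_t}w_{i,t}f_i\big)$, with the weights defined by (1).

Without deletions, this is the exponential weights method of [16].

**Theorem 4.** *For every sequence of losses and deletions, Algorithm 2 satisfies*
$$R_T\le(d/\eta+b/z)\log Z(z).$$
*With $z=1/d$, this is $(1/\eta+b)H$.*

*Proof.* See Appendix E.

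### 4.2 Forgetting the Times of the Requests

The weights depend on the indices and times of past requests, which are also treated as public in [9]. For a fixed schedule, these reveal nothing about the data. If users time their requests according to their data, one may wish to forget the times as well. This costs at most two logarithmic factors.

**Theorem 5.** *For a known horizon $T\ge2$, there is a deterministic learner whose action in round $t$ depends only on $t$ and $(i,f_i)_{i\in A_t}$, and which satisfies*
$$R_T\le2(1+\log_2T)\Big(1+\frac{\alpha_d}d\Big)\Big(bd+\frac{1+(d+1)\log T}{\eta}\Big)$$
*for every sequence of losses and deletions. For $T\ge d$, this is $O\big((b+1/\eta)H\log^2T\big)$.*

*Proof.* The learner runs fixed share [17] on a suffix of the stream that has fewer than $d$ missing records. Details are in Appendix E.

**Remark.** This learner acts exactly as if the deleted records had been blank from the start.

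## 5 Examples of Deletion Schedules

**Corollary 1.**

1. *(Learnability.) Fix $d$. Along a sequence of schedules with $T\to\infty$, we have $R^\star=o(T)$ if and only if, for every fixed $m$, only $o(T)$ lifetimes have length at most $m$.*
2. *(Few requests.) Over schedules with at most $k<T$ deletions before round $T$, the largest value of $R^\star$ is $\Theta(d\log(1+T/d)+k)$.*
3. *(FIFD.) For $1\le s\le T$, we have $R^\star=\Theta\big(\frac{dT}s\log(1+\frac sd)\big)$. If $s/d\to\infty$ and $T/s\to\infty$, then $R^\star=(1+o(1))\frac{dT}s\log\frac sd$. Among schedules with $|A_t|\le s$ for all $t$, FIFD minimizes $H$.*
4. *(Add $k$, delete one.) Let $\tau_i=\min(ki,T)$ for a fixed integer $k\ge2$. As $T/d\to\infty$,*
$$R^\star=(1+o(1))\frac{d\log^2(T/d)}{2\log k}.$$
5. *(Memoryless deletion.) Suppose each held record is deleted independently with probability $1/s$ after each round, for an integer $s\in[d,T]$. The average of $R^\star$ over the schedule is $\Theta(T\sqrt{d/s})$.*

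*Proof.* See Appendix F.

**Remarks.** Parts 3 and 5 have about the same mean lifetime, yet their rates differ polynomially. The amount of retained data therefore does not determine the regret. Part 4 is the $(+k,-1)$ scheme simulated in [1]. Its regret is sublinear, as observed there, but in the worst case it exceeds the classical rate by a logarithmic factor.

A natural alternative to discounting is to split the records into groups with pairwise overlapping lifetimes and run one learner per group, as in periodic restarting [5]. Even when the schedule is known, the best bound obtained by summing the groups' regrets can exceed $H$ by a factor of order $\log\log T$ (Appendix F).

## 6 Discussion and Conclusion

The cost of forgetting in bounded linear regression is $d\log Z(1/d)$. A learner can compute this quantity as requests arrive, and the same recursion tells it how much to discount.

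The lower bound lets the contexts depend on the schedule. If the data are i.i.d. and independent of the schedule, each round is a batch problem with $|A_t|$ samples, and the regret can be smaller.

Two questions remain open. We do not know whether the logarithmic loss in Theorem 5 is necessary. We also do not determine the regret for every geometry and noise level, such as Euclidean balls in very high dimension.

---

# Supplement

## A Forgetting Complexity

**Proof of Lemma 2.** Consider a family of disjoint lifetimes contained in $[1,t]$. Either it is contained in $[1,t-1]$, or it has exactly one member $[i,t]$ with $i\in D_t$. In the second case the other members form an arbitrary disjoint family in $[1,i-1]$. The generating functions of these families therefore satisfy (1), and $u_T=Z(z)$.

Dividing (1) by $u_{t-1}$ gives $1/\gamma_t=1+zW_t$, so $z\gamma_tW_t=1-\gamma_t$. Finally, $1-\gamma\le\log(1/\gamma)$ and $\prod_t\gamma_t=1/u_T$. ∎

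**Proof of Lemma 1.** Choosing at most one lifetime inside each block of a partition gives a disjoint family. Hence $Z(z)\ge\prod_J(1+zn(J))$, which is the first inequality.

For the second, let $v_t$ be the maximum of $\prod_J(1+zn(J))$ over partitions of $[1,t]$, with $v_0=1$. Appending a last block shows that
$$v_t\ge v_{i-1}\big(1+z\,n([i,t])\big)\qquad(1\le i\le t).$$
Define $u_t$ by (1) with $\varepsilon z$ in place of $z$. We prove by induction that $u_t\le v_t^{1+\varepsilon}$.

List the records with $\tau_i\le t$ as $i_1>\dots>i_n$. Then $n([i_j,t])=j$, so $v_{i_j-1}\le v_t/(1+zj)$. Summing (1) over rounds and using the induction hypothesis,
$$u_t=1+\varepsilon z\sum_{j=1}^nu_{i_j-1}\le1+v_t^{1+\varepsilon}\sum_{j=1}^n\frac{\varepsilon z}{(1+zj)^{1+\varepsilon}}.$$
By comparison with an integral, the last sum is at most $1-(1+zn)^{-\varepsilon}$. This is at most $1-v_t^{-\varepsilon}$, because $v_t\ge1+zn$. Therefore
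$$u_t\le1+v_t^{1+\varepsilon}-v_t\le v_t^{1+\varepsilon}.$$
Taking $t=T$ completes the proof. ∎

## B Elliptical Potential and Rank Swinging

**Upper bound in Theorem 1.** Fix $z>0$ and put
$$M_t=\lambda\mathbf I+\sum_{i\in A_t}w_{i,t}x_ix_i^\top,\qquad M_t^+=M_t+x_tx_t^\top,\qquad E_t=\sum_{i\in D_t}w_{i,t}x_ix_i^\top.$$
Since $A_{t+1}=(A_t\cup\{t\})\setminus D_t$ and $w_{i,t+1}=\gamma_tw_{i,t}$,
$$\gamma_tM_t^+=M_{t+1}-(1-\gamma_t)\lambda\mathbf I+\gamma_tE_t\preceq M_{t+1}+\gamma_tE_t.$$
We have $M_{t+1}\succeq\lambda\mathbf I$ and $\operatorname{tr}E_t\le W_t$. Concavity of the log-determinant gives
$$\begin{aligned}\log\det M_t^+&\le d\log(1/\gamma_t)+\log\det M_{t+1}+\gamma_t\operatorname{tr}(M_{t+1}^{-1}E_t)\\&\le d\log(1/\gamma_t)+\log\det M_{t+1}+\gamma_tW_t/\lambda.\end{aligned}$$
Also $\det M_t^+=(1+\|x_t\|^2_{M_t^{-1}})\det M_t$ and $M_1=M_{T+1}=\lambda\mathbf I$. Summing and applying (2),
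$$\sum_{t=1}^T\log\Big(1+\|x_t\|^2_{M_t^{-1}}\Big)\le\Big(d+\frac1{\lambda z}\Big)\log Z(z).\tag{3}$$
Since $M_t\preceq\Phi_t$, the choice $z=1/(\lambda d)$ proves the claim. ∎

**The block design.** Fix a partition $\mathcal P$. Call a record *active* if its lifetime lies inside a block. Number the active records of block $J$ by $r=0,\dots,n(J)-1$ in order of arrival, and give number $r$ the context $\mathbf e_{1+(r\bmod d)}$. Give every other record the context $0$.

When number $r$ arrives, the active records of earlier blocks have all been deleted. Hence at most $r/d$ retained records share its context. We will use this together with the integral bound
$$\sum_{r=0}^{n-1}\frac1{c+r/d}\ge d\log\Big(1+\frac n{cd}\Big)\qquad(c>0).\tag{4}$$

**Lower bound in Theorem 1.** In the block design $\Phi_t$ is diagonal, and active record number $r$ has $\|x_t\|^2_{\Phi_t^{-1}}\ge1/(\lambda+r/d)$. On $[0,1]$ we have $\log(1+h)\ge h\log2$. For the best partition, (4) shows that the potential is at least $(\log2)\,d\,\psi(1/(\lambda d))$. Lemma 1 with $\varepsilon=1$ finishes the proof, since $(\log 2)/2>1/3$. ∎

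**The factor 2 is necessary.** Let $z=1/(\lambda d)$ and $m=\lceil(1+z)^k\rceil$. First present $m$ copies of each of $\mathbf e_2,\dots,\mathbf e_d$, and keep them to the end. Then present $k$ copies of $\mathbf e_1$, each deleted at once.

Here $Z(z)=(1+z)^k+z(d-1)m$, and the potential is $k\log(1+1/\lambda)+(d-1)\log(1+m/\lambda)$. Let $k\to\infty$ and then $\lambda\to\infty$. The ratio of the potential to $d\log Z(z)$ tends to $2-1/d$.

**Proof of Lemma 3.** Consider records that raise the rank on arrival and whose lifetimes share a round. Each of their contexts lies outside the span of the earlier ones. They are therefore linearly independent, and there are at most $d$ of them. So at most $\alpha_d$ records raise the rank.

Conversely, take a set attaining $\alpha_d$. Greedy coloring in order of arrival uses at most $d$ colors and gives overlapping lifetimes different colors. Assign the context $\mathbf e_j$ to color $j$, and $0$ to all other records. Every colored record raises the rank.

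For these contexts and $\lambda=1$, the potential is $\alpha_d\log2$. Theorem 1 gives $\alpha_d\le2H/\log2\le3H$. ∎

## C Regret of Algorithm 1

Put $\rho_t=\|x_t\|^2_{(M_t^+)^{-1}}$. With $h=\|x_t\|^2_{M_t^{-1}}$, we have $\rho_t=h/(1+h)\le\log(1+h)$. Thus (3) bounds $\sum_t\rho_t$.

**Lemma 4.** *We have $|\hat y_t|\le1$, and for every $y\in\mathbb R$,*
$$(y-\hat y_t)^2\le F_t(y)-\min_\Theta L_t+\rho_t\max(1,y^2).$$

*Proof.* Drop the subscript $t$. The function $F(y)-y^2$ is a minimum of affine functions with slopes in $[-2,2]$. It is therefore concave and 2-Lipschitz, which gives $|\hat y|\le1$.

The function $F(y)-(1-\rho)y^2$ is convex. Indeed, it is the minimum over $\theta\in\Theta$ of a function of $(\theta,y)$ with quadratic part
$$\theta^\top M^+\theta-2y\langle x,\theta\rangle+\rho y^2=\big\|\theta-y(M^+)^{-1}x\big\|_{M^+}^2,$$
and that function is jointly convex.

Let $m=(F(1)+F(-1))/2$. The line through $(\pm1,F(\pm1))$ is $c(y)=m-2\hat yy$. Comparing the concave and the convex function with their chords gives
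$$\begin{aligned}c(y)+y^2-1\le F(y)&\le c(y)+(1-\rho)(y^2-1)&&\text{if }|y|\le1,\\F(y)&\ge c(y)+(1-\rho)(y^2-1)&&\text{if }|y|\ge1.\end{aligned}$$
The upper bound at $y=\hat y$ yields $\min_\Theta L\le F(\hat y)\le m-\hat y^2-1+\rho$. Hence
$$c(y)+y^2-1=(y-\hat y)^2+m-\hat y^2-1\ge(y-\hat y)^2+\min_\Theta L-\rho.$$
Substituting this into the two lower bounds on $F$ proves the lemma. ∎

**Proof of Theorem 2.** Fix $\theta_\star\in\Theta$. Let $Y_t=\max(1,|y_t|)$ and $L_t^+=L_t+\ell_t$, and define
$$P_t=\min_\Theta L_t-L_t(\theta_\star),\qquad P_t^+=\min_\Theta L_t^+-L_t^+(\theta_\star)\le0.$$
Lemma 4 gives
$$(y_t-\hat y_t)^2-\ell_t(\theta_\star)\le P_t^+-P_t+\rho_tY_t^2.\tag{5}$$
The update of the objective is
$$L_{t+1}(\theta)=\gamma_tL_t^+(\theta)+(1-\gamma_t)\lambda\|\theta\|^2-\gamma_t\sum_{i\in D_t}w_{i,t}\ell_i(\theta).$$
For $\theta\in\Theta$, both $\langle x_i,\theta\rangle$ and $\langle x_i,\theta_\star\rangle$ lie in $[-1,1]$, so $\ell_i(\theta)-\ell_i(\theta_\star)\le4Y_i$. Subtract the value at $\theta_\star$, minimize over $\theta$, and use $\gamma_tP_t^+\ge P_t^+$. This gives
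$$P_{t+1}\ge P_t^+-(1-\gamma_t)\lambda d-4\gamma_t\sum_{i\in D_t}w_{i,t}Y_i.$$
Since $L_1=L_{T+1}$, we have $P_1=P_{T+1}$. Summing (5), the regret against $\theta_\star$ is at most
$$\sum_t\rho_tY_t^2+\lambda d\sum_t(1-\gamma_t)+4\sum_t\gamma_t\sum_{i\in D_t}w_{i,t}Y_i.\tag{6}$$
When $|y_t|\le1$, all $Y_t$ equal one, and (2) and (3) give the first claim.

In the stochastic case the weights are deterministic, and $\rho_t$ is determined by $x_t$ and the past. Given these, $Y_t^2$ has mean at most $2+\sigma^2$, and $Y_t\le Y_t^2$. So (6) has expectation at most $7(2+\sigma^2)H$. The left side of (5) has expectation $\mathbb E(\hat y_t-\langle x_t,\theta_\star\rangle)^2$. ∎

## D Minimax Regret

We use the van Trees inequality [18]. Let a prior on an interval have an absolutely continuous density that vanishes at the endpoints and has Fisher information $\mathcal J$. If the observations come from a regular model with Fisher information at most $\mathcal I$, every estimator has Bayes mean squared error at least $1/(\mathcal I+\mathcal J)$.

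**A Bayesian lower bound.** Fix $a\in(0,1)$ and use the block design. Draw the coordinates of $\theta_\star$ independently from the density $a^{-1}\cos^2(\pi u/2a)$ on $[-a,a]$, for which $\mathcal J=\pi^2/a^2$. Given $\theta_\star$, let the $y_t\in\{-1,1\}$ be independent with means $\langle x_t,\theta_\star\rangle$. Every forgetting learner satisfies
$$\mathbb ER_T\ge\sum_t\mathbb E\big(\hat y_t-\langle x_t,\theta_\star\rangle\big)^2.$$

At active record number $r$, the learner must estimate one coordinate from at most $r/d$ observations of it. Each has Fisher information at most $1/(1-a^2)$. Everything else it sees is independent of that coordinate and those observations. Its mean squared error is therefore at least
$$\frac{1-a^2}{\pi^2/a^2+r/d}.$$
Summing by (4) and choosing the best partition,
$$R^\star\ge(1-a^2)\,d\,\psi\Big(\frac{a^2}{\pi^2d}\Big).\tag{7}$$

**Universal constants.** Put $\Psi=d\psi(1/d)$. Lemma 1 gives $H/2\le\Psi\le H$. Concavity of the logarithm gives $\psi(cz)\ge c\psi(z)$ for $c\in[0,1]$. Taking $a^2=1/2$ in (7),
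$$R^\star\ge\frac{\Psi}{4\pi^2}\ge\frac H{80}.$$
For a fixed schedule the weights are constants, so Algorithm 1 is a forgetting learner. Theorem 2 gives $R^\star\le7H$.

**The leading constant.** Every partition satisfies $\sum_J\min(n(J),d)\le\alpha_d$, as one sees by choosing up to $d$ lifetimes inside each block. For $K\ge1$,
$$d\log\frac{1+Kn/d}{1+n/d}\le\min(Kn,\,d\log K),\qquad d\log\frac{1+n/d}{1+n/(Kd)}\le\min(n,\,d\log K).$$
It follows that
$$d\psi(K/d)\le\Psi+K\alpha_d\quad(K\ge1),\qquad d\psi\big(1/(Kd)\big)\ge\Psi-\alpha_d\log K\quad(K\ge e).\tag{8}$$

For the upper bound, take $\lambda=\varepsilon$ and $z=5/(\varepsilon^2d)$ in Theorem 2. The coefficient of $\log Z(z)$ is at most $(1+2\varepsilon)d$. By Lemma 1 and (8),
$$R_T\le(1+2\varepsilon)(1+\varepsilon)\,d\,\psi\Big(\frac5{\varepsilon^3d}\Big)\le(1+5\varepsilon)\Big(H+\frac{5\alpha_d}{\varepsilon^3}\Big).$$
This implies the stated upper bound.

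For the lower bound, Lemma 1 and (8) give
$$H\le(1+\varepsilon)\,d\,\psi\big(1/(\varepsilon d)\big)\le(1+\varepsilon)(\Psi+\alpha_d/\varepsilon).$$
For $a^2\le\varepsilon$, combining this with (7) and (8) yields
$$R^\star\ge(1-2\varepsilon)H-\alpha_d\Big(\frac1\varepsilon+\log\frac{\pi^2}{a^2}\Big).\tag{9}$$
When $a^2=\varepsilon$, the bracket is at most $4/\varepsilon$. This proves Theorem 3. ∎

For Euclidean unit balls, take $a^2=\varepsilon/d$. The prior is then supported in the ball, so (9) holds for that instance. Together with the upper bound, this proves the remark after Theorem 3.

## E Exp-Concave Losses

Fix $\theta_\star\in\Theta$ and put $g_t=f_t-f_t(\theta_\star)$. Each $g_t$ is convex, is at most $b$, and vanishes at $\theta_\star$. With $\theta$ uniform on $\Theta$, define
$$Q(G)=-\eta^{-1}\log\mathbb E\,e^{-\eta G(\theta)}.$$
If $G$ is convex and $G(\theta_\star)=0$, then $G(\theta_\star+\gamma(\theta-\theta_\star))\le\gamma G(\theta)$ for $\gamma\in(0,1]$. As in [16], restrict the integral to the image of $\Theta$ under this contraction, which has relative volume $\gamma^d$. This gives
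$$Q(G)\le Q(\gamma G)+(d/\eta)\log(1/\gamma).\tag{10}$$

**Proof of Theorem 4.** Let $G_t=\sum_{i\in A_t}w_{i,t}g_i$. Exp-concavity and Jensen's inequality give
$$g_t(\hat\theta_t)\le Q(G_t+g_t)-Q(G_t).$$
Pointwise, $\gamma_t(G_t+g_t)\le G_{t+1}+b\gamma_tW_t$. By (10),
$$Q(G_t+g_t)\le Q(G_{t+1})+b\gamma_tW_t+(d/\eta)\log(1/\gamma_t).$$
Sum over $t$, use $G_1=G_{T+1}=0$, and apply (2). ∎

**Proof of Theorem 5.**

*Step 1: the learner.* Call the indices in $[t-1]\setminus A_t$ *missing* in round $t$. Let $m_t$ be the $d$-th largest missing index, or $0$ if fewer than $d$ are missing. Let $p_t$ be the unique integer in $(m_t,t]$ divisible by the largest power of two. Put $S_t=A_t\cap[p_t,t-1]$.

Define a random sequence in $\Theta$ as follows. The point $\theta_1$ is uniform. In each later round, the point is redrawn uniformly with probability $1/T$ and is otherwise unchanged. The learner plays the mean of $\theta_t$ under this law tilted by $\exp(-\eta\sum_{i\in S_t}f_i(\theta_i))$. Its action depends only on $t$ and the indexed retained records.

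*Step 2: the potential.* For $S\subseteq[T]$, let
$$V(S)=-\eta^{-1}\log\mathbb E\exp\Big(-\eta\sum_{i\in S}g_i(\theta_i)\Big),\qquad K=b+\frac{1+d\log T}\eta.$$
We need four facts.

(a) $g_t(\hat\theta_t)\le V(S_t\cup\{t\})-V(S_t)$, by Jensen's inequality.

(b) $V(S\cup\{i\})\le V(S)+b$, since $g_i\le b$.

(c) $V(S)\le K$. To see this, restrict to the event that no redraw occurs, which has probability at least $1/e$, and apply (10) with $\gamma=1/T$.

(d) If all of $S'$ precedes all of $S''$, then $V(S'\cup S'')\le V(S'')+K+\eta^{-1}\log T$. For empty $S''$ this follows from (c). Otherwise, restrict to the event of a redraw in round $\min S''$. This makes the two parts independent without changing their laws. Then apply (c) to $S'$.

*Step 3: the cost of a phase.* Both endpoints of $(m_t,t]$ are nondecreasing. So is $p_t$: if $p_{t+1}<p_t$, both points would lie in both intervals, contradicting uniqueness. A *phase* is a maximal run of rounds with the same $p_t$. Let $N$ be the number of phases.

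To pass from $S_t\cup\{t\}$ to $S_{t+1}$, first remove the indices below $p_{t+1}$. This happens only when a new phase begins, and by (d) it lowers $V$ by at most $K+\eta^{-1}\log T$.

Then remove the remaining indices in $D_t$. By (b) each costs at most $b$, and we charge it to the phase of round $t+1$. If a phase ends in round $t'$, all indices charged to it are missing in round $t'$ and exceed $m_{t'}$. There are at most $d-1$ of them.

Sum (a), using $V(\emptyset)=0$ for the first term and (c) for the last. We obtain
$$R_T\le N\big(K+\eta^{-1}\log T+b(d-1)\big).$$

*Step 4: the number of phases.* Partition $[T]$ greedily, closing a block as soon as it contains at least $d$ lifetimes. There are at most $1+\alpha_d/d$ blocks.

If $t$ lies in a block that starts at $c$, then $n([c,t-1])<d$, so $c\in(m_t,t]$. Let $2^v$ be the largest power of two dividing $p_t$. Then $p_t$ is the only multiple of $2^v$ in $(m_t,t]$, so it is the nearest such multiple on one side of $c$. This leaves at most $2(1+\log_2T)$ values of $p_t$ per block. Hence
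$$N\le2(1+\log_2T)(1+\alpha_d/d),$$
which proves the bound. For $T\ge d$, we have $d\le\alpha_d\le3H$, which gives the last assertion. ∎

## F Deletion Schedules

Call a set of records a *clique* if their lifetimes share a round. If the records are partitioned into cliques of sizes $c_j$, then
$$H\le\sum_jd\log(1+c_j/d),\qquad\alpha_d\le\sum_j\min(c_j,d).\tag{11}$$
Also, $H\ge\sum_Jd\log(1+n(J)/d)$ for every partition of the rounds. In particular, $H\ge d\log(1+T/d)$. By Theorem 3, Corollary 1 follows from the estimates below.

**Part 1.** Let $N_m$ lifetimes have length at most $m$. Those whose arrival times agree modulo $m$ are disjoint, so $H\ge(N_m/m)\,d\log(1+1/d)$.

Conversely, treat the short-lived records as singletons, and group the others by consecutive runs of $m$ arrival times. By (11),
$$H\le N_m+\lceil T/m\rceil\,d\log(1+m/d).$$
Divide by $T$, let $T\to\infty$, and then let $m\to\infty$.

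**Part 2.** The records kept to the end form a clique, so $H\le d\log(1+T/d)+k$. If $k$ records are deleted on arrival, then $H\ge kd\log(1+1/d)\ge k\log2$. Combine this with $H\ge d\log(1+T/d)$.

**Part 3.** Groups of $s$ consecutive records are cliques, and a block of length $s+m$ contains at least $m$ lifetimes. Hence
$$\Big\lfloor\frac T{s+m}\Big\rfloor d\log\Big(1+\frac md\Big)\le H\le\Big\lceil\frac Ts\Big\rceil d\log\Big(1+\frac sd\Big),\qquad\alpha_d\le d\Big\lceil\frac Ts\Big\rceil.$$
For the order of $H$, take $m=s$, or use $H\ge d\log(1+T/d)$ if $T<2s$. For the leading constant, take $m=\lceil\varepsilon s\rceil$ and let $\varepsilon\to0$ after the other limits.

Optimality of FIFD follows from an induction known for trees and $k$-trees [19, 20]. Define $q_m=1$ for $m\le0$ and $q_m=q_{m-1}+zq_{m-s-1}$ for $m\ge1$. Suppose $|A_t|\le s$ for all $t$. In any set of $m$ records, the last to arrive overlaps at most $s$ of the others. Split the disjoint families according to whether they contain it. By induction, their generating function is at least $q_m$. For FIFD, the same recursion gives $Z(z)=q_T$.

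**Part 4.** Put $\Lambda=\log(T/d)$. A disjoint family $i_1<\dots<i_m$ satisfies $i_{j+1}>ki_j$. There are therefore at most $T^mk^{-m(m-1)/2}$ such families, and
$$\log Z(1/d)\le\log\sum_{m\ge0}e^{m\Lambda}k^{-m(m-1)/2}=\frac{\Lambda^2}{2\log k}+O_k(\Lambda).$$

For the lower bound, fix $K>k$. The block $(TK^{-j-1},TK^{-j}]$ contains at least $(1/k-1/K)TK^{-j}-1$ lifetimes. Summing over $j\ge0$ gives
$$\frac Hd\ge\frac{\Lambda^2}{2\log K}-O_{k,K}(\Lambda).$$
Now let $K\downarrow k$.

Finally, the records arriving in $(Tk^{-j-1},Tk^{-j}]$ form a clique. Hence $\alpha_d\le d(\Lambda/\log k+2)=o(H)$.

**Part 5.** Let $z=1/d$. The variable $u_{i-1}$ is independent of $\tau_i$, and $\Pr(\tau_i=t)\le1/s$ for $t<T$. For such $t$, (1) gives
$$\mathbb Eu_t\le\mathbb Eu_{t-1}+\frac1{ds}\sum_{j<t}\mathbb Eu_j.$$
Put $r=2/\sqrt{ds}$. Since $r^2\ge(1+r)/(ds)$, induction gives $\mathbb Eu_t\le(1+r)^t$. Also $u_T\le(1+T/d)u_{T-1}$. By Jensen's inequality,
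$$\mathbb EH\le2T\sqrt{d/s}+d\log(1+T/d)\le3T\sqrt{d/s},$$
where the last step uses $\log(1+x)\le\sqrt x$ and $T\ge s$.

For the lower bound, use blocks of length $m=\lceil\sqrt{ds}\rceil\le s$. In each full block, $n(J)$ is a sum of independent indicators with mean at least $\sum_{j=1}^mj/(2s)\ge d/4$. The Paley–Zygmund inequality gives $\Pr(n(J)\ge d/8)\ge1/20$. Thus
$$\mathbb EH\ge\frac{d\lfloor T/m\rfloor}{20}\log\frac98=\Omega\big(T\sqrt{d/s}\big).\qquad∎$$

**Splitting into cliques can lose a factor $\log\log T$.** Let $d=1$. Traverse a complete binary tree of height $k$ in depth-first order. On entering a node of height $j$, present $n_j=2^{2^j}$ records, and delete them on leaving that node. Then $k=\Theta(\log\log T)$.

Let $Z_j$ be the value of $Z(1)$ for a subtree of height $j$. We have $Z_0=3$ and $Z_j=Z_{j-1}^2+n_j\le2Z_{j-1}^2$. Hence $H\le2^k\log6$.

Give each record at height $j$ the mass $(\log_2n_j)/n_j$. The total mass is $(k+1)2^k$. A clique of size $c$ lies along one path from the root. Its records in nodes with $n_j\le c$ have total mass at most $2\log_2c$. Its other records have total mass at most $c\sup_{n>c}(\log_2n)/n=O(\log(1+c))$.

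Every partition into cliques therefore satisfies
$$\sum_j\log(1+c_j)=\Omega(k2^k)=\Omega(H\log\log T).$$
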